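# Irreducible Bias in Fine-tuning from User-Edits: What Deployment Logs Can and Cannot Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

Misra, Pacchiano, Chi and Gao model a user who edits an LLM's drafts as a Markov kernel in detailed balance with the optimal policy. They show that supervised fine-tuning has bias at most proportional to $\eta$, the largest probability that an edit misses the optimal response. They also give a consistency guarantee for preference learning when drafts are sampled exactly from the reference policy. We determine how far both guarantees can be pushed. If the draft probabilities are known only up to a factor $e^{\pm\tau}$, for any $\tau>0$, then no algorithm is consistent, even with two candidate policies and good coverage. We find the optimal bias, up to absolute constants, for every $\tau$, user strength and regularization level. For strong users, its worst-case order is $\eta^2$ for arbitrary logs, $\eta^3$ for logs that cover the optimal response, and $\min\{\tau,1\}^2\eta^4$ for logs that cover the optimal policy.

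## 1 Introduction

Writing and coding assistants accumulate logs of prompts, drafts and user corrections. Misra et al. [1] observe that each record supplies a supervised label, a preference and a cost, and they analyze one algorithm for each. Their central observation is that a *balance equation* makes the edit preferences follow a Bradley–Terry law. Direct preference optimization (DPO) [3] can then avoid the bias of supervised fine-tuning (SFT).

That calculation assumes that every draft was sampled from the reference policy. Consider instead an assistant whose users choose their own decoding settings, or silently discard some drafts. The distribution of logged drafts is now known only approximately. Logs can also be far from the reference distribution by design: those in the experiments of [1] are decoded greedily.

With ordinary preference data, an unknown sampling distribution causes no bias, because the law of the label given the pair does not involve it. In an edit record, however, the draft is always the loser. The draft distribution is therefore part of the label.

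We ask how much bias is unavoidable for a learner that may use the whole record in any way. By *bias* we mean the worst-case sub-optimality that remains as the sample size grows. Table 1 gives the answer for strong users.

| What is known about the drafts | Optimal bias | Maximum over $\beta$ |
|---|---|---|
| Nothing | $\eta\min\{\beta,\eta^2/\beta\}$ | $\eta^2$ |
| They cover the optimal response | $\eta^3\min\{\beta,1/\beta\}$ | $\eta^3$ |
| They cover the optimal policy | $\eta^3\min\{\beta,\eta^2/\beta\}$ | $\eta^4$ |
| In addition, their probabilities up to $e^{\pm\tau}$, $\tau\le1$ | $\tau^2\eta^3\min\{\beta,\eta^2/\beta\}$ | $\tau^2\eta^4$ |

*Table 1: Matching upper and lower bounds, up to absolute constants, for $\eta\le1/4$ and KL coefficient $\beta$. The worst-case bias of SFT has order $\eta$.*

The first row improves the worst-case SFT bias of [1] from first to second order. We show that improving it further without coverage takes exponentially many samples, even in their exact protocol. The last row shows that consistency survives no uncertainty at all about the draft distribution. We also extend the last two rows to arbitrarily weak users, for whom the bias can be a constant.

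## 2 Preliminary

**Notation.** The context set $\mathcal X$ and response set $\mathcal Y$ are finite, and our upper bounds do not depend on their sizes. We write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, so that $\|p-p'\|_{\rm TV}\le H(p,p')$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Learning from user-edits.** An edit distance $\Delta_{\rm edit}:\mathcal Y^2\to[0,1]$ vanishes on the diagonal. A user is a kernel $q(y'\mid x,y)$, with expected cost
$$c_q(x,y)=\sum_{y'}q(y'\mid x,y)\Delta_{\rm edit}(y,y').$$
Fix $\beta>0$ and a reference policy $\pi_{\rm ref}$ with full support. The objective $J_\beta(\pi)=\mathbb E_{x\sim\rho,y\sim\pi}[c_q+\beta\log(\pi/\pi_{\rm ref})]$ is minimized by $\pi^\star\propto\pi_{\rm ref}e^{-c_q/\beta}$. Substituting this expression gives
$$\mathrm{SubOpt}(\pi):=J_\beta(\pi)-J_\beta(\pi^\star)=\beta\,\mathbb E_{x\sim\rho}\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\big).\tag{1}$$

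**Formal Learning Setup.** The learner receives a finite policy class $\Pi$ and $n$ independent records $(x,y,y')$, generated by
$$x\sim\rho,\qquad u\sim\nu(\cdot\mid x),\qquad y\sim\mu_u(\cdot\mid x),\qquad y'\sim q_u(\cdot\mid x,y).$$
The index $u$ ranges over finitely many users and is not recorded. All users will share one optimal policy, so (1) is the same for each of them. We write $m=\sum_u\nu(u\mid x)\mu_u$ for the overall draft distribution. The learner may output any policy. The offline phase of [1] is the case of one user with $\mu_u=\pi_{\rm ref}$.

## 3 Principled Learning from Imperfect Logs

Let $\mathcal P_x(\pi)$ be the set of laws of $(y,y')$ given $x$ that the modeling assumptions permit when $\pi^\star=\pi$. Section 4.1 specifies these sets, which are convex and compact. Define
$$d_x(\pi,\pi')=\min\{H^2(P,P'):P\in\mathcal P_x(\pi),\ P'\in\mathcal P_x(\pi')\}.$$
We compare policies using classical tests between convex hypotheses [4, 5, 6], combined as in $\rho$-estimation [7].

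> **Algorithm 1 (Edit Tournament).**
>
> 1. Discard each $\pi\in\Pi$ for which some $\mathcal P_x(\pi)$ is empty.
> 2. For each remaining pair, choose real functions $\psi_{\pi,\pi'}=-\psi_{\pi',\pi}$ of $(x,y,y')$ such that
> $$\mathbb E_P\,e^{\psi_{\pi,\pi'}(x,\cdot,\cdot)}\le1-\tfrac12d_x(\pi,\pi')+\tfrac1n\quad\text{for all }x\text{ and }P\in\mathcal P_x(\pi).$$
> 3. Set $S(\pi,\pi')=\sum_i\psi_{\pi,\pi'}(x_i,y_i,y_i')$ and return $\hat\pi\in\arg\min_\pi\max_{\pi'}S(\pi,\pi')$.

The analysis of the tournament is standard. The main work is to find how far apart two policies can be when their sets of laws nearly intersect.

## 4 Theoretical Analysis of Learning from Imperfect Logs

### 4.1 Theoretical Setup and Assumptions

Fix $\gamma\in(0,1)$ and put $\eta=1-\gamma$. We suppress $x$ in conditions that hold at every context. Let $a_\pi$ be the mode of $\pi$, with ties broken in a fixed order. As in [1], we call $a_{\pi^\star}$ the optimal response. Let $\mathcal Q(\pi)$ be the set of kernels satisfying, for all $y,z$,
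$$\pi(y)q(z\mid y)=\pi(z)q(y\mid z),\qquad q(a_\pi\mid y)\ge\gamma,\qquad \pi\propto\pi_{\rm ref}e^{-c_q/\beta}.\tag{2}$$

**Assumption 1 (User Distribution).** Every $q_u$ belongs to $\mathcal Q(\pi^\star)$.

This is Assumption 1 of [1] for each user, with a uniform $\gamma$. The last condition in (2) ties the target to the user's own edit costs. All our hard instances satisfy it exactly.

**Assumption 2 (Realizability).** $\pi^\star\in\Pi$.

**Assumption 3 (Logging).** For a known $\tau\in[0,\infty]$ and a known full-support policy $\mu_0$, every user has $e^{-\tau}\mu_0\le\mu_u\le e^\tau\mu_0$. The value $\tau=\infty$ imposes no restriction.

For $C\ge1$, the logs *cover the optimal policy* if $m\ge\pi^\star/C$. They *cover the optimal response* if $m(a_{\pi^\star})\ge1/C$. The learner knows $\beta,\gamma,C,\pi_{\rm ref}$ and $\Delta_{\rm edit}$.

The set $\mathcal P_x(\pi)$ is thus the convex hull of the laws $\mu(y)q(y'\mid y)$, with $\mu$ as in Assumption 3 and $q\in\mathcal Q(\pi)$. When coverage is assumed, we intersect it with the corresponding linear constraints on the draft marginal.

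### 4.2 Theoretical Results

Proofs are in Appendix A. Set
$$t=\min\{\tau,1\},\qquad L=\max\{1,\min\{\tau,\log(1/\gamma)\}\},\qquad \epsilon_n=\frac{\log(e|\Pi|/\delta)}n,$$
$$\Phi=t^2\eta^3\min\{\beta L,\ \eta,\ \eta^2/\beta\}.$$
All lower bounds use $|\Pi|=2$ and $\Delta_{\rm edit}(y,y')=\mathbf 1\{y\ne y'\}$, the Levenshtein distance on one-token responses.

**Theorem 1 (Lower Bound).** *For every $\beta>0$, $\gamma\in(0,1)$ and $\tau\in(0,\infty]$, there are a one-context problem and a class $\Pi=\{\pi_0,\pi_1\}$ with the following property. For every full-support $\mu_0$, two instances satisfying Assumptions 1–3 generate identically distributed logs:*

- *the first has target $\pi_0$, one user, and drafts drawn exactly from $\mu_0$;*
- *the second has target $\pi_1$ and two users.*

*For every $n$, every learner has $\mathbb E\,\mathrm{SubOpt}\gtrsim\Phi$ on one of them.*

Taking $\mu_0=(\pi_0+\pi_1)/2$ gives coverage $C=2$ in both instances. Taking $\mu_0=\pi_{\rm ref}$ gives $C\le e^{1/\beta}$ and makes the first instance follow the protocol of [1] exactly. Hence no check on the logs can certify that this protocol was followed.

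The obstruction remains for a single user when prompts rarely repeat.

**Corollary 2 (One User).** *With $N$ equally likely contexts, the bound $\mathbb E\,\mathrm{SubOpt}\gtrsim\Phi$ holds in the worst case over single-user instances satisfying Assumptions 1–3, for all $n\le\sqrt N$.*

Our next result matches Theorem 1 for all parameter values.

**Theorem 3 (Upper Bound).** *Suppose Assumptions 1–3 hold and the logs cover the optimal policy. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\hat\pi)\lesssim\Phi+e^{16L}\,C\epsilon_n/\gamma.$$

The factor $e^{16L}$ is constant when $\tau\le1$ or $\gamma\ge1/e$. It is always at most polynomial in $1/\gamma$.

**Theorem 4 (Reduced Coverage).** *Let $\eta\le1/4$ and $\tau=\infty$. Under Assumptions 1 and 2, each of the following is attainable with probability at least $1-\delta$.*

*(a) With no coverage assumption, $\mathrm{SubOpt}\lesssim\eta\min\{\beta,\eta^2/\beta\}+\epsilon_n$.*

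*(b) If the logs cover the optimal response, $\mathrm{SubOpt}\lesssim\eta^3\min\{\beta,1/\beta\}+C\epsilon_n$.*

*In each case the first term is, up to a constant, a lower bound on the worst-case expected sub-optimality of every learner, for all $\beta$ and $n$. This holds even with one user, one context and a known deterministic logging policy.*

Part (a) applies in particular to the protocol of [1]. Its worst-case order $\eta^2$ is optimal there too, until the sample size is exponential in $1/\eta$.

**Theorem 5 (Exact Logging).** *For $\eta\le1/4$ and $\beta=\gamma\eta/\log4$, there are two single-user instances with drafts drawn exactly from $\pi_{\rm ref}$ such that, for all $n\le\eta4^{1/\eta}/8$, every learner has $\mathbb E\,\mathrm{SubOpt}\gtrsim\eta^2$ on one of them.*

**Discussion of Trade-Offs.** For strong users, each feedback type has its own role in the proof of Theorem 3. Labels identify the optimal response. Preferences give the log-odds of the other responses with error $t\eta$, and costs give them with error $t\eta^2/\beta$. These responses have total mass at most $\eta$, so a small log-odds error $\theta$ costs about $\beta\eta\theta^2$. Preferences are therefore the better signal when $\beta<\eta$, and costs when $\beta>\eta$. Theorem 1 shows that both errors can be forced at once, with nothing else in the record revealing them.

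## 5 Examples and Discussion

A two-response family separates SFT and DPO from these bounds. Let $\mathcal Y=\{a,b\}$ and $0<r\le\eta$, and set
$$q(a\mid b)=\gamma,\qquad q(b\mid a)=r\gamma,\qquad \omega:=\frac{\pi_{\rm ref}(b)}{\pi_{\rm ref}(a)}=re^{\gamma(1-r)/\beta}.\tag{3}$$
Since $c_q(b)-c_q(a)=\gamma(1-r)$, conditions (2) hold with $\pi^\star(b)/\pi^\star(a)=r$. We compare population solutions over all policies.

**SFT.** Take $\beta=\gamma(1-r)/\log(1/r)$, so that $\pi_{\rm ref}$ is uniform, and log from $\pi_{\rm ref}$. As $r\to0$, the mass that SFT puts on $b$ tends to $\eta/2$. Its sub-optimality tends to $\gamma\eta/2$. The first-order bias in [1] is thus real for SFT, while Theorem 4(a) avoids it.

**DPO.** Take $r=\eta/2$ and draft odds $\omega e^{-\tau}$ with $\tau\le1$. The DPO loss analyzed in the appendix of [1] sets $(\pi(b)/\pi(a))/\omega$ equal to the ratio of $a\to b$ edits to $b\to a$ edits. It therefore returns odds $re^\tau$ and has bias $\asymp\beta\eta\tau^2$. This exceeds $\Phi$ by a factor of order at least $\eta^{-2}$.

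**Learning from Cost.** The RL guarantee of [1] assumes a small class containing the user's cost function. In Corollary 2 that function has an unknown offset at each context, so there is no contradiction. In Theorem 1 the offsets belong to hidden users, and no function class helps.

## 6 Conclusion and Limitations

Learning from edits needs accurate draft probabilities, and $\Phi$ is the price of lacking them. Algorithm 1 is a statistical benchmark: it is not computationally efficient, and it uses $\gamma$, $\tau$ and $C$. We match the bias terms but make no optimality claim for the terms that vanish with $n$. Theorem 4 treats strong users only. Finally, Corollary 2 assumes realizability of $\pi^\star$ alone, and not of the SFT target.

# Appendix

## A Proofs of the Main Results

### A.1 General Results

**Lemma 6 (Tournament).** *The tests in Algorithm 1 exist. With probability at least $1-\delta$, we have $\mathbb E_x d_x(\pi^\star,\hat\pi)\le4\epsilon_n$.*

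*Proof.* Take $\psi_{\pi,\pi}=0$. For $\pi\neq\pi'$, fix $x$ and consider $G=\frac12(\mathbb E_Pe^\psi+\mathbb E_{P'}e^{-\psi})$. It is continuous, convex in $\psi$, and affine in $(P,P')$, which ranges over a compact convex set. Under these conditions Sion's theorem [17] exchanges infimum and maximum, so
$$\inf_\psi\max_{P,P'}G=\max_{P,P'}\sum\sqrt{PP'}=1-d_x/2.$$
Choose $\psi$ within $1/n$ of the infimum. Adding a constant to $\psi$ makes both $\max_P\mathbb E_Pe^\psi$ and $\max_{P'}\mathbb E_{P'}e^{-\psi}$ equal to their geometric mean. This is at most their original arithmetic mean, so $\psi$ and $-\psi$ are the required tests.

Write $d=\mathbb E_xd_x$. Independence gives $\mathbb Ee^{S(\pi^\star,\pi')}\le e^{1-nd(\pi^\star,\pi')/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$S(\pi^\star,\pi')\le n\epsilon_n-nd(\pi^\star,\pi')/2\quad\text{for all }\pi'.$$
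The choice of $\hat\pi$ then gives $-S(\pi^\star,\hat\pi)=S(\hat\pi,\pi^\star)\le\max_{\pi'}S(\pi^\star,\pi')\le n\epsilon_n$. Combine this with the display at $\pi'=\hat\pi$. ∎

In Sections A.2–A.5, fix $x$ and write $\pi=\pi^\star(\cdot\mid x)$ and $\pi'=\hat\pi(\cdot\mid x)$. Let $P,P'$ attain $d_x(\pi^\star,\hat\pi)$, and put $h=H^2(P,P')$. By Lemma 6, Theorem 3 follows on averaging
$$\beta\,\mathrm{KL}(\pi'\|\pi)\lesssim\Phi+e^{16L}Ch/\gamma\tag{4}$$
over $x$. We prove (4) next, using two elementary lemmas from Section A.7.

### A.2 Properties of the Balance Equation

Write $P(y,z)=\sum_u\nu(u)\mu_u(y)q_u(z\mid y)=m(y)k(z\mid y)$, where
$$k(\cdot\mid y)=\sum_u\nu(u\mid y)q_u(\cdot\mid y).$$
Here $\nu(u\mid y)$ is the posterior of the user given the draft, taken to be $\nu(u)$ if $m(y)=0$. Primes denote the same objects for $P'$. Averaging the balance equation gives
$$\pi(z)k(y\mid z)=\pi(y)\sum_u\nu(u\mid z)q_u(z\mid y).\tag{5}$$

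Let $h_y=H^2(k(\cdot\mid y),k'(\cdot\mid y))$ and $W=\sum_y\pi(y)h_y$. The triangle and data-processing inequalities give $H(mk,mk')\le H(P,P')+H(m',m)\le2\sqrt h$. Hence
$$\sum_ym(y)h_y\le4h,\quad\text{and }W\le4Ch\text{ under coverage of the optimal policy}.\tag{6}$$

Balance makes $\pi$ stationary for each $q_u$, so $\pi(a_\pi)\ge\gamma$, and likewise $\pi'(a_{\pi'})\ge\gamma$. Costs lie in $[0,1]$, so the last condition in (2) gives
$$\pi'\le e^{2/\beta}\pi,\qquad\beta\,\mathrm{KL}(\pi'\|\pi)\le2.\tag{7}$$

Put $a=a_{\pi'}$. Suppose $\eta\le1/4$ and $a\ne a_\pi$. The edited response then equals $a$ with probability at least $3/4$ under $P'$ and at most $1/4$ under $P$. Thus $h\ge1/4$, and (7) gives $\beta\,\mathrm{KL}(\pi'\|\pi)\le8h$, which proves (4).

Two cases remain: the *strong case*, where $\eta\le1/4$ and $a=a_\pi$, and the *weak case*, where $\eta>1/4$. In both,
$$1-\pi(a)\le4\eta,\qquad1-k(a\mid y)\le4\eta,\qquad k'(a\mid y)\ge\gamma.\tag{8}$$

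**Lemma 7 (Pooled Users).** *Let $\bar c(y)=\sum_zk(z\mid y)\Delta_{\rm edit}(y,z)$. The following hold for $P$, and likewise for $P'$.*

*(i) If $\tau<\infty$ or the strong case holds, then $\pi(a)k(y\mid a)=e^{\xi(y)}\pi(y)k(a\mid y)$, where $\xi(a)=0$ and $|\xi|\le4\tau$. In the strong case, $|\xi|\le3t\eta$.*

*(ii) We have $\pi\propto\pi_{\rm ref}e^{-(\bar c-\zeta)/\beta}$, where $\zeta(a)=0$ and $|\zeta|\le32t\eta^2$.*

*Proof.* Assumption 3 gives $e^{-2\tau}\le\nu(u\mid y)/\nu(u)\le e^{2\tau}$. Any two posteriors are therefore within a factor $e^{4\tau}$ and within total variation $1-e^{-2\tau}\le2t$.

For (i), equation (5) shows that $e^{\xi(y)}$ is the ratio of the means of $q_u(a\mid y)$ under $\nu(\cdot\mid a)$ and $\nu(\cdot\mid y)$. Set $\xi(y)=0$ if both means vanish. This gives $|\xi|\le4\tau$. In the strong case $q_u(a\mid y)\in[\gamma,1]$, so $|\xi|\le2t\eta/\gamma\le3t\eta$.

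For (ii), write $c_u=c_{q_u}$. By (2),
$$c_u(y)=c_u(a)-\beta\log\frac{\pi(y)\pi_{\rm ref}(a)}{\pi(a)\pi_{\rm ref}(y)}.$$
Averaging under $\nu(\cdot\mid y)$ gives the claimed form with
$$\zeta(y)=\sum_u\big(\nu(u\mid y)-\nu(u\mid a)\big)c_u(a).$$
So $|\zeta|$ is at most $2t$ times the range of $c_u(a)$ over users. In the weak case this range is at most $1\le16\eta^2$. In the strong case, balance gives
$$c_u(a)=\sum_{y\ne a}\frac{\pi(y)}{\pi(a)}\,q_u(a\mid y)\,\Delta_{\rm edit}(a,y).$$
Each $q_u(a\mid y)$ varies by at most $\eta$, and the ratios sum to at most $\eta/\gamma$. The range is thus at most $\eta^2/\gamma$. ∎

### A.3 Learning from Cost

We prove (4) for $\beta\ge\eta$, where $\Phi=t^2\eta^5/\beta$. Lemma 7(ii) gives $\pi'\propto\pi e^v$ with $\beta v=\bar c-\bar c'-\zeta+\zeta'$. By (8) and Cauchy–Schwarz,
$$|\bar c(y)-\bar c'(y)|\le\sum_{z\ne a}|k(z\mid y)-k'(z\mid y)|\le\min\{5\eta,\sqrt{10\eta h_y}\}.$$
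It follows that $|v|\le69$. Since $\zeta$ and $\zeta'$ vanish at $a$, we also have $\mathbb E_\pi v^2\lesssim(\eta W+t^2\eta^5)/\beta^2$. Lemma 9 with $\sigma=0$ yields $\beta\,\mathrm{KL}(\pi'\|\pi)\lesssim W+\Phi$. Now apply (6).

### A.4 Learning from Preferences

We prove (4) for $\beta<\eta$, where $\Phi=t^2\eta^3\min\{\beta L,\eta\}$.

Suppose first that Lemma 7(i) holds with $|\xi|,|\xi'|\le A/2$. Put $v=\xi-\xi'$ and $w=\pi(a)/\pi'(a)$. The identities of that lemma for $P$ and $P'$ give
$$\begin{aligned}\sqrt{k'(a\mid y)}\Big(\sqrt{w\pi'(y)}-\sqrt{e^{v(y)}\pi(y)}\Big)
&=e^{-\xi'(y)/2}\sqrt{\pi(a)}\Big(\sqrt{k'(y\mid a)}-\sqrt{k(y\mid a)}\Big)\\
&\quad-e^{v(y)/2}\sqrt{\pi(y)}\Big(\sqrt{k'(a\mid y)}-\sqrt{k(a\mid y)}\Big).\end{aligned}$$
Square, sum over $y$, and use $k'(a\mid y)\ge\gamma$:
$$\gamma\big\|\sqrt{w\pi'}-\sqrt{e^v\pi}\big\|_2^2\le2e^A(\pi(a)h_a+W)\le4e^AW.$$
Let $\tilde\pi\propto\pi e^v$. Since $\|\sqrt{e^v\pi}\|_2^2\ge e^{-A}$, the normalization inequality (13) gives
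$$H^2(\pi',\tilde\pi)\le16e^{2A}W/\gamma.\tag{9}$$

**Strong case, or $\tau\le1$.** We may take $A=32t\eta$. As $v(a)=0$, (8) gives $\mathbb E_\pi v^2\lesssim t^2\eta^3$. Lemma 9 and (9) give $\beta\,\mathrm{KL}(\pi'\|\pi)\lesssim\beta t^2\eta^3+W/\gamma$, which proves (4).

In the remaining cases $\eta>1/4$ and $\tau>1$, so $\Phi\asymp\min\{\beta L,1\}$. By (7), it suffices to prove (4) with $\beta L$ in place of $\Phi$.

**Weak case, $1<\tau\le\log(1/\gamma)$.** Here $L=\tau$, and we take $A=8L$. Lemma 9 and (9) give $\beta\,\mathrm{KL}(\pi'\|\pi)\lesssim\beta L+e^{16L}W/\gamma$.

**Weak case, $\tau>\max\{1,\log(1/\gamma)\}$.** Here $1/\gamma\le e^L$. If $W>\gamma^2/4$, then (7) gives $\beta\,\mathrm{KL}(\pi'\|\pi)\le8W/\gamma^2$, which suffices. So assume $W\le\gamma^2/4$.

Equation (5) and its primed version imply
$$\pi(z)k(y\mid z)\le\pi(y),\qquad k'(y\mid a)\ge\gamma\pi'(y).$$
We combine these with the scalar inequality $p'\le2p+2(\sqrt p-\sqrt{p'})^2$. First,
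$$\gamma^2\le\pi(a_\pi)k'(a\mid a_\pi)\le2\pi(a)+2W,$$
so $\pi(a)\ge\gamma^2/4$. Second,
$$\gamma\pi'(y)\le k'(y\mid a)\le\frac{2\pi(y)}{\pi(a)}+2\Big(\sqrt{k(y\mid a)}-\sqrt{k'(y\mid a)}\Big)^2.$$
Hence $\sum_y(\pi'(y)-8\gamma^{-3}\pi(y))_+\le2h_a/\gamma\le8W/\gamma^3$. Lemma 8 gives $\beta\,\mathrm{KL}(\pi'\|\pi)\lesssim\beta L+W/\gamma^3$. This completes the proof of Theorem 3. ∎

### A.5 Learning with Reduced Coverage

We prove the upper bounds of Theorem 4. Run Algorithm 1 with the sets $\mathcal P_x$ of the relevant part. In part (a) with $\beta<\eta$, output the point mass at the mode of $\hat\pi$ in each context. Otherwise output $\hat\pi$. We again bound the loss at one context in terms of $h$.

**Part (a), $\beta<\eta$.** The loss is $\beta\log(1/\pi(a))$. If $a=a_\pi$, it is at most $\beta\log(1/\gamma)\le2\beta\eta$. Otherwise $h\ge1/4$, and (7) bounds the loss by $2+\beta\log(1/\gamma)\le12h$.

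In the other cases the output is $\pi'$. Different modes give loss at most $8h$ by Section A.2, so assume $a=a_\pi$.

**Part (a) with $\beta\ge\eta$, and part (b) with $\beta\ge1$.** Choose $q\in\mathcal Q(\pi)$ and $q'\in\mathcal Q(\pi')$. Every row of both kernels puts mass at least $\gamma$ on $a$, so $|c_q-c_{q'}|\le\eta$. Thus $\pi'\propto\pi e^v$ with $v(a)=0$ and $|v|\le2\eta/\beta\le2$. Lemma 9 gives loss $\lesssim\eta^3/\beta$.

**Part (b), $\beta<1$.** Coverage and (6) give $h_a\le4Ch$. By (5),
$$k(y\mid a)=\frac{g(y)\pi(y)}{\pi(a)},\qquad k'(y\mid a)=\frac{g'(y)\pi'(y)}{\pi'(a)},\qquad g,g'\in[\gamma,1].$$
Dividing both rows by $g'$ yields
$$\Big\|\sqrt{\pi'/\pi'(a)}-\sqrt{(g/g')\,\pi/\pi(a)}\Big\|_2^2\le h_a/\gamma.$$
The first vector has norm at least one, so (13) gives $H^2(\pi',\tilde\pi)\le4h_a/\gamma$ for $\tilde\pi\propto\pi g/g'$. Apply Lemma 9 with $v=\log(g/g')-\log(g(a)/g'(a))$, which satisfies $v(a)=0$ and $|v|\le3\eta$. The loss is $\lesssim\beta\eta^3+Ch$.

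Averaging over contexts and applying Lemma 6 finishes the proof. ∎

### A.6 Lower Bounds

**Two-point bound.** Let $\Gamma=-\log\sum_y\sqrt{\pi_0(y)\pi_1(y)}$, so that $\Gamma\ge H^2(\pi_0,\pi_1)/2$. Jensen's inequality gives $\mathrm{KL}(\pi\|\pi_0)+\mathrm{KL}(\pi\|\pi_1)\ge2\Gamma$ for every $\pi$. Suppose two instances have these targets at every context, and their data laws coincide on an event of probability at least $1/2$. By (1), every learner then satisfies
$$\max_{i\in\{0,1\}}\mathbb E_i\,\mathrm{SubOpt}\ge\beta\Gamma/2.\tag{10}$$

**A family of users.** Let $\mathcal Y$ consist of a response $a$ and three blocks $B_1,B_2,B_3$, each of size $M\ge2$. For $r\in(0,M)^3$, let $\pi_r$ be proportional to $1$ at $a$ and to $r_j/M$ at each point of $B_j$. Its unique mode is $a$. Given $s,\ell\in\mathbb R^3$, define a user as follows.

- From $a$, move to each point of $B_j$ with probability $r_js_j/M$, and otherwise stay.
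- From $y\in B_j$, move to $a$ with probability $s_j$ and stay with probability $\ell_j$. Otherwise move to a uniformly chosen other point of $B_j$.

This kernel is balanced with respect to $\pi_r$. Its cost is $r\cdot s$ at $a$ and $1-\ell_j$ on $B_j$. The moves within a block let us adjust costs without affecting balance.

Fix a base user $q^0$ with parameters $r^0,s^0$ and $\ell^0_j=\eta/8$. Set $\pi_0=\pi_{r^0}$ and *define* $\pi_{\rm ref}\propto\pi_0e^{c_{q^0}/\beta}$. For other parameters $(r,s)$, comparing $B_j$ with $a$ shows that the last condition of (2) holds for $\pi_r$ exactly when
$$\ell_j=\eta/8+\beta\log(r_j/r_j^0)-(r\cdot s-r^0\cdot s^0).\tag{11}$$
We always define $\ell$ by (11). The result is a valid kernel in $\mathcal Q(\pi_r)$ whenever
$$\gamma\le s_j\le1-\eta/4,\qquad r\cdot s\le\eta,\qquad|\ell_j-\eta/8|\le\eta/8.\tag{12}$$
Both base users chosen below satisfy (12).

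**Proof of Theorem 1.** For $\theta>0$, let $r=(e^\theta r_1^0,r_2^0,r_3^0)$ and $\pi_1=\pi_r$. For real $\lambda$, let $q_\lambda$ have parameters $r$ and
$$s_1=s_1^0\big(e^{-\theta}+\lambda(1-e^{-\theta})\big),\quad s_2=s_2^0+\lambda\kappa,\quad s_3=s_3^0,\qquad\kappa=\frac{\beta\theta-(e^\theta-1)r_1^0s_1^0}{r_2^0}.$$
Direct substitution gives
$$r\cdot s=r^0\cdot s^0+\lambda\beta\theta,\qquad\ell-\ell^0=\beta\theta\,(1-\lambda,-\lambda,-\lambda).$$
The entries of $q_\lambda$ are therefore affine in $\lambda$. At $\lambda=0$, all rows outside $B_1$ equal those of $q^0$. At $\lambda=1$, all rows in $B_1$ equal those of $q^0$.

Choose a finite $\tau_0\in(0,\tau]$ and put $\Lambda=1/(e^{\tau_0}-1)$. The second instance has the two users $\lambda\in\{-\Lambda,1+\Lambda\}$. Define the joint law of draft and user by drawing $y\sim\mu_0$ and setting
$$\Pr(\lambda=1+\Lambda\mid y)=\frac{\Lambda+\mathbf 1\{y\in B_1\}}{1+2\Lambda}.$$
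The posterior probability of either user varies with $y$ by a factor at most $(1+\Lambda)/\Lambda=e^{\tau_0}$. By Bayes' rule, the conditional draft laws satisfy Assumption 3.

Moreover, $\mathbb E[\lambda\mid y]=\mathbf 1\{y\in B_1\}$. Since $q_\lambda$ is affine in $\lambda$, the edit given $y$ has law $q^0(\cdot\mid y)$ for every $y$. The logs thus have exactly the law produced by the single user $q^0$ with drafts from $\mu_0$. It remains to choose parameters satisfying (12) and to bound $\Gamma$.

*First choice.* Take
$$M=2,\quad r_j^0=\eta/8,\quad s_j^0=1-\eta/2,\quad\tau_0=t,\quad\theta=\frac{t\eta}{100}\min\{1,\eta/\beta\}.$$
Both users have $|\lambda|,|1-\lambda|\le2/t$. Also $|\kappa|\le\max\{8\beta\theta/\eta,\ e^\theta-1\}\le0.08\,t\eta$. Hence
$$|s_1-s_1^0|\le\tfrac\eta{50},\qquad|s_2-s_2^0|\le0.16\,\eta,\qquad r\cdot s\le\tfrac{3\eta}8+\tfrac\eta{50},\qquad|\ell_j-\tfrac\eta8|\le\tfrac\eta{50},$$
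and (12) holds. The mass $p=\pi_0(B_1)$ lies in $[\eta/11,1/11]$, and
$$\frac{\pi_1(B_1)}p=\frac{e^\theta}{1+p(e^\theta-1)}\ge1+\frac\theta2\qquad(0<\theta\le1).$$
Thus $\Gamma\gtrsim\eta\theta^2$, and (10) gives a lower bound of order $t^2\eta^3\min\{\beta,\eta^2/\beta\}$.

Put $D=\min\{L,1/\beta\}$. If $D\le1000$, then $\min\{\beta L,\eta\}\le1000\beta$, so this bound is already $\gtrsim\Phi$.

*Second choice.* Suppose $D>1000$. Then $\tau\ge D$, $\gamma\le e^{-D}$ and $\Phi\le\beta D\le1$. Take $\tau_0=D$, $\theta=D/100$, $R=e^{\theta/2}$, an integer $M>R$, and
$$r^0=\big(\tfrac1R,\tfrac18,\tfrac18\big),\qquad s^0=\big(\tfrac1{100R},\tfrac12,\tfrac12\big).$$
Now $\Lambda\le e^{-\theta}/2$, so $|\lambda|,|1-\lambda|\le2$. Both $\beta\theta$ and $e^\theta r_1^0s_1^0$ are at most $1/100$, so $|\kappa|\le0.08$. It follows that
$$\gamma\le\frac{e^{-3\theta/2}}{200}\le s_1\le\frac1{50},\qquad s_2\in[0.34,0.66],\qquad r\cdot s\le\frac15,\qquad|\ell_j-\tfrac\eta8|\le\frac1{50}.$$
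Since $\eta\ge1/2$, (12) holds. As $r_1=R$, we have $\pi_0(B_1)\le1/R$ and $\pi_1(B_1^c)\le5/(4R)$. Cauchy–Schwarz on $B_1$ and on its complement gives $e^{-\Gamma}\le3/\sqrt R$. Hence $\Gamma\ge\theta/4-\log3\ge\theta/8$, and (10) is $\gtrsim\beta D\ge\Phi$. ∎

**Proof of Corollary 2.** Copy the construction at all $N$ contexts. For the second instance, draw a label $\lambda(x)$ independently for each context from the marginal law of $\lambda$, and then hold it fixed. At $x$, use the corresponding kernel and conditional draft law. Every realization is a single-user instance with target $\pi_1$ that satisfies Assumptions 1–3.

No context repeats with probability at least $1-n^2/(2N)\ge1/2$. On this event, the data law averaged over the labels equals that of the first instance. So (10) holds with the second risk averaged over the labels, and hence for some realization. ∎

**Proof of the lower bounds in Theorem 4.** Use the base user of the first choice.

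For (a), always draft one fixed response in $B_2$. The second user has
$$s=s^0,\qquad r=\tfrac\eta8(1+\theta,1,1-\theta),\qquad\theta=\tfrac1{16}\min\{1,\eta/\beta\}.$$
Then $r\cdot s=r^0\cdot s^0$, so the rows in $B_2$ are unchanged. Also $|\ell_j-\eta/8|\le2\beta\theta\le\eta/8$, so (12) holds. The mass of $B_1$ is multiplied by $1+\theta$, so $\Gamma\gtrsim\eta\theta^2$. Now (10) gives order $\eta\min\{\beta,\eta^2/\beta\}$.

For (b), always draft $a$, which covers the optimal response with $C=1$. The second user is $q_\lambda$ with $\lambda=0$ and $\theta=\frac\eta8\min\{1,1/\beta\}$. Its row at $a$ equals that of $q^0$. The bounds $|s_1-s_1^0|\le\eta/8$ and $\beta\theta\le\eta/8$ give (12). Again $\Gamma\gtrsim\eta\theta^2$, and (10) gives order $\eta^3\min\{\beta,1/\beta\}$. ∎

**Proof of Theorem 5.** Use (3) with $r=\eta/2$ and with $r=\eta$. For $\beta=\gamma\eta/\log4$, both choices give $\omega=\eta4^{1/\eta}/4$. The two instances therefore share the reference policy and the row $q(\cdot\mid b)$. With probability at least $1-n/\omega\ge1/2$ every draft is $b$, and on this event the data laws coincide. The two targets give $b$ masses $\eta/(2+\eta)$ and $\eta/(1+\eta)$, so $\Gamma\gtrsim\eta$. Since $\beta\asymp\eta$, (10) proves the claim. ∎

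### A.7 Support Results

For nonzero vectors $p,p'$, the triangle inequality gives
$$\Big\|\frac p{\|p\|_2}-\frac{p'}{\|p'\|_2}\Big\|_2\le\frac{2\|p-p'\|_2}{\|p\|_2}.\tag{13}$$
In both lemmas below, $\pi$ and $\pi'$ are distributions with $\pi'\le e^{2/\beta}\pi$.

**Lemma 8 (Hellinger to KL).** *If $K\ge1$ and $\sum_y(\pi'(y)-K\pi(y))_+\le\sigma$, then*
$$\beta\,\mathrm{KL}(\pi'\|\pi)\le\beta(2+\log2K)H^2(\pi,\pi')+4\sigma.$$

*Proof.* Write $\mathrm{KL}(\pi'\|\pi)=\sum\pi\,\phi(f)$, with $f=\pi'/\pi$ and $\phi(f)=f\log f-f+1$. Where $f\le2K$, use the standard inequality $\phi(f)\le(2+\max\{0,\log f\})(\sqrt f-1)^2$, valid for all $f\ge0$ (see [18]). Where $f>2K$, use $\pi\phi(f)\le\pi'\log f\le2\pi'/\beta\le4(\pi'-K\pi)/\beta$. ∎

**Lemma 9 (Approximate Tilts).** *If $|v|\le A$, $\tilde\pi\propto\pi e^v$ and $H^2(\pi',\tilde\pi)\le\sigma$, then*
$$\beta\,\mathrm{KL}(\pi'\|\pi)\lesssim\beta(1+A)\min\{1,\ e^A\mathbb E_\pi v^2+\sigma\}+\sigma.$$

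*Proof.* We have $\tilde\pi\le e^{2A}\pi$ and $\pi'\le2\tilde\pi+2(\sqrt{\pi'}-\sqrt{\tilde\pi})^2$. So Lemma 8 applies with $K=2e^{2A}$ and $2\sigma$ in place of $\sigma$. By (13),
$$H^2(\pi,\tilde\pi)\le4\,\mathbb E_\pi(e^{v/2}-1)^2\le e^A\mathbb E_\pi v^2.$$
Finally, $H^2(\pi,\pi')\le\min\{2,\ 2H^2(\pi,\tilde\pi)+2\sigma\}$. ∎

## B Related Work

**Theory.** The user model, objective and three feedback types are those of Misra et al. [1], who build on the experimental setting of Gao et al. [2]. They give upper bounds for drafts sampled from the reference policy. Kim et al. [14] prove lower bounds for offline Bradley–Terry learning, and Ji et al. [15] study the optimal sample complexity of offline KL-regularized bandits. At fixed coverage, the error in both settings vanishes with more data. We know of no earlier lower bound on the bias of learning from edits under logging uncertainty.

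**Confounding.** Assumption 3 is a version of Tan's marginal sensitivity model [8], which Kallus and Zhou [9] use for policy learning. It is classical that confounding bias is controlled jointly by selection strength and outcome heterogeneity [10], and Lemma 7 uses this principle. What is specific to edits is that balance limits the heterogeneity to order $\eta$ for preferences and $\eta^2$ for costs. Our construction matches the better of the two resulting bounds while keeping every user consistent with (2).

**Unknown logging policies.** The device in Corollary 2, hiding a confounder in a large context space, goes back to Robins and Ritov [11]. Related constructions appear in offline RL [12]. Zeng et al. [13] obtain consistency beyond the same square-root scale for homogeneous treatment effects with discrete covariates. Wen et al. [16] estimate a stationary distribution from off-policy transitions of a single chain by modeling its ratio to the sampling law. Here only the target is modeled, and the transitions may come from several chains that share it.
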